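\documentclass[journal]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}
\newtheorem{rmk}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\pf}{\textit{\textbf{Proof:}} }
\newcommand{\epf}{\hfill$\blacksquare$}
\allowdisplaybreaks

\title{Load Steps in Parallel Boost Converters with Constrained Output Voltage: An Exact Limit for Increases and a Criterion for Avoiding the Dip}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine which load increases a system of parallel boost converters can survive when its duty cycles, inductor currents and output voltage are all constrained. The converters follow the averaged continuous-conduction model, may be lossy and non-identical, work below their maximum power points, and feed a load of constant impedance (Z), current (I) and power (P). We relax the dynamics of the stored energies to differential inequalities and prove that the relaxation is exact after any load increase. Without an I-load it is convex, and the largest power step from which any controller can recover is the limit of explicit second-order cone programs. With an I-load, these programs give the limit up to an error that is quadratic in the width of the voltage range. Deciding recovery from a load decrease is, in contrast, NP-hard. We then show that paralleling can remove the voltage dip of the boost converter. Load variations of a small fixed amplitude, however fast, can be tolerated within an arbitrarily narrow voltage range if and only if the right-half-plane zeros of the converters are not all equal. Finally, for converters with a common input voltage and time constant, one allocation rule reproduces every attainable voltage trajectory, upper current limits aside.
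\end{abstract}

\section{Introduction}
Converters that share a DC bus are expected to regulate its voltage, to divide the load in given ratios, and to keep the voltage in a safe range while the load changes. For parallel buck converters, the first two tasks have been studied in depth (e.g. \cite{Tregouet,Sadabadi}). The third has been approached through control barrier functions \cite{Kosaraju,Abdirash} and passivity \cite{Monir}, and guaranteed regions of attraction are computed in \cite{Liu}. In \cite{Bahrami}, Bahrami treats all three tasks for parallel buck converters with an unknown ZIP load. The aim there is to keep the voltage in a prescribed narrow range under sudden load changes, and the design combines a barrier transformation with adaptive backstepping.

These works give sufficient conditions, and \cite{Bahrami} places no bound on the duty cycles. Once the duty cycles are confined to $[0,1]$, some load steps defeat every controller. Two questions are then left open by \cite{Bahrami}. Which steps can be survived? Can an arbitrarily narrow range be kept at all? For buck converters the second answer is negative, since a load step makes the derivative of the voltage jump while its second derivative stays bounded. Controllers that minimize the resulting dip are known \cite{Radic}.

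Boost converters appear to be worse off. Their dynamics are bilinear and have a right-half-plane (RHP) zero: in order to raise its current, a converter must first withhold power from the bus. A passivity-based stabilizer for boost-based microgrids is given in \cite{Cucuzzella}, and the trade-off between dip and recovery time of a single converter is studied in \cite{Peretz}. The zero can be removed by an additional switch that keeps surplus current in the inductor \cite{Viswanathan}. We are not aware of an exact large-signal limit for several boost converters on one bus.

In this paper, we address both questions for $n$ ordinary boost converters in parallel. The difficulty is that the converters can exchange roles during a transient, so the phase-plane arguments used for one converter do not apply. Our contributions, all within the averaged model and Assumption~\ref{ass}, are as follows:
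\begin{itemize}
\item We give a necessary and sufficient condition for recovery from a load increase, for any number of lossy, non-identical converters with known parameters (Theorem~\ref{th1}). The condition is convex for ZP loads, and it is within an explicit error of a convex one for ZIP loads. The same question for load decreases is NP-hard (Proposition~\ref{np}).
\item We prove that the aim of \cite{Bahrami}, an arbitrarily narrow range under unknown sudden load changes, can be met with admissible duty cycles for changes of a small fixed amplitude exactly when the RHP zeros are not all equal (Theorem~\ref{th2}). For identical converters, equal sharing is the only choice of ratios for which this fails.
\item For a common input voltage and time constant, we show that the load should be drawn from the inductor with the largest flux. Upper current limits aside, this causal rule does as well as any controller that knows the future load (Theorem~\ref{th3}).
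\end{itemize}

Several ideas are borrowed. Stored energy is the classical linearizing output of a boost converter \cite{Sira}, and energy variables are used to convexify storage models in \cite{Murgovski}. Exact cone relaxations are known for static DC power flow \cite{Gan} and for some optimal control problems \cite{Acikmese}. Linear systems with more inputs than outputs generically have no zeros \cite{Davison}. The rule of Theorem~\ref{th3} is analogous to the greedy dispatch of storage fleets in \cite{Evans}, except that here both the power limit and the recharging rate depend on the stored energy.

Section II states the model and the objectives. Section III contains the designs and the proofs. Section IV evaluates the results for two converters, and Section V concludes.

\emph{Notation:} Inequalities between vectors hold entrywise, and $a_+=\max\{a,0\}$. Sums without limits run over $i=1,\dots,n$. Differential relations hold almost everywhere.

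\section{Problem Formulation}
\subsection{DC microgrid dynamics}
The averaged model of $n$ boost converters that feed one bus in continuous conduction is
\begin{align}
C\dot V&=\textstyle\sum d_iI_i-p(V)/V,\label{m1}\\
L_i\dot I_i&=E_i-R_iI_i-d_iV,\label{m2}
\end{align}
where the power of the ZIP load is
\begin{align}
p(V)=G_lV^2+I_lV+P_l,\qquad G_l,I_l,P_l\ge0.
\end{align}
The symbols are listed in Table~\ref{t1}. A load with $I_l=0$ is called a ZP load. The input $d_i$ is one minus the duty cycle of converter $i$. An input is \emph{admissible} if it is measurable and $0\le d_i\le1$ for all $i$.

\begin{table}[t]
\centering
\caption{Symbols of the model}\label{t1}
\begin{tabular}{|c|l|c|l|}
\hline
$V$ & Output voltage & $C$ & Total capacitance\\
$I_i$ & Inductor current & $L_i$ & Inductance\\
$d_i$ & Control input & $R_i$ & Series resistance\\
$E_i$ & Input voltage & $J_i$ & Current limit\\
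$G_l$ & Load conductance & $I_l$, $P_l$ & Load current, power\\
\hline
\end{tabular}
\end{table}

\subsection{Control objective}
The state has to remain in the open box
\begin{align}
\X=\{v_{min}<V<v_{max},\ \ 0<I_i<J_i\ \text{for all }i\}.
\end{align}
\begin{ass}\label{ass}
$C,L_i,E_i,J_i>0$, $R_i\ge0$, $E_i<v_{min}$ and $2R_iJ_i\le E_i$ for all $i$.
\end{ass}
Thus each converter steps its voltage up and works below its maximum power point. Assumption~\ref{ass} is in force throughout. Subject to the constraints, the objectives are those of \cite{Bahrami}.

\emph{Voltage regulation:} $V$ tends to a setpoint $V^*\in(v_{min},v_{max})$.

\emph{Current sharing:} Converter $i$ supplies the fraction $r_i>0$ of the load in steady state, where $\sum r_i=1$. That is, $I_i\to I_i^*$ with $E_iI_i^*-R_iI_i^{*2}=r_ip(V^*)$.

Whenever these objectives are mentioned, the desired state $x^*$ given by $V^*$ and $I^*$ is supposed to lie in $\X$. A state is \emph{recoverable} for a constant load if an admissible input steers it to an equilibrium in finite time without leaving $\X$. Lemma~\ref{lem} below shows that the objectives can be met from a state if and only if it is recoverable.

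\section{Control Design}
\subsection{Energy-based transformation}
We take the stored energies as the state and the delivered powers as the input:
\begin{align}
w=\tfrac12CV^2,\qquad e_i=\tfrac12L_iI_i^2,\qquad q_i=d_iVI_i .
\end{align}
With $x=(w,e_1,\dots,e_n)$, the set $\X$ is again an open box, and (\ref{m1})--(\ref{m2}) become
\begin{align}
\dot w&=\textstyle\sum q_i-p(w),\qquad \dot e_i=s_i(e_i)-q_i,\label{en}\\
0&\le q_i\le c_i(x).\label{cap}
\end{align}
Here $p(w)$ is the load power as a function of $w$, and
\begin{align}
s_i(e_i)&=E_iI_i-R_iI_i^2=E_i\sqrt{2e_i/L_i}-2R_ie_i/L_i,\\
c_i(x)&=VI_i=2\sqrt{we_i/(CL_i)} .
\end{align}
The functions $s_i$ and $c_i$ are concave and nondecreasing on $\X$, and $0<s_i<c_i$. The function $p(w)$ is nondecreasing, and it is affine for a ZP load. The slope
\begin{align}
z_i=s_i'(e_i)=\frac{E_i-2R_iI_i}{L_iI_i}>0\label{zero}
\end{align}
is the RHP zero of converter $i$, that is, the growth rate of a deviation of $e_i$ when $q_i$ is held constant.

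The total energy $H=w+\sum e_i$ satisfies
\begin{align}
\dot H=-D(x),\qquad D(x)=p(w)-\textstyle\sum s_i(e_i),\label{H}
\end{align}
for every input. We call $D$ the \emph{deficit}. Since $q_i=s_i$ is admissible, the set of equilibria is $\M=\{x\in\X:D(x)=0\}$. A load increase at an equilibrium produces a positive deficit.

\begin{lem}\label{lem}
For a constant ZIP load, every point of $\M$ has a neighborhood from which every point of $\M$ can be reached in finite time by an admissible input, without leaving $\X$.
\end{lem}
\pf At $\bar x\in\M$, the linearization of (\ref{en}) has the state matrix $\mathrm{diag}(-p'(\bar w),z_1,\dots,z_n)$. The left kernel of its input matrix is spanned by $(1,\dots,1)$. This vector is not a left eigenvector because $z_1>0\ge-p'(\bar w)$, so the linearization is controllable. By the linear test \cite[Thm.~3.8]{Coron}, for every $\epsilon>0$ any two states close enough to $\bar x$ are joined in time $\epsilon$ by an input within $\epsilon$ of the equilibrium input. For small $\epsilon$ these trajectories stay in $\X$ and satisfy (\ref{cap}), since $0<s_i<c_i$.

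Mutual reachability is therefore an equivalence relation on $\M$ with relatively open classes, and it remains to show that $\M$ is connected. Use $V$ and $\sigma_i=s_i(e_i)\in(0,\bar\sigma_i)$ as coordinates, where $\bar\sigma_i=E_iJ_i-R_iJ_i^2$. For fixed $V$, the slice of $\M$ is convex. It is nonempty exactly when $0<p(V)<\sum\bar\sigma_i$, which defines an interval of voltages. It then contains the point $\sigma=p(V)\bar\sigma/\sum\bar\sigma_i$, which depends continuously on $V$. \epf

\subsection{Recovery from a large load increase}
We now allow every storage element to throw energy away. A \emph{plan} for the load $p$ from $x_0\in\X$ consists of a locally Lipschitz curve $\tilde x(t)$, $t\ge0$, which stays in a compact subset of $\X$, and a measurable $\tilde q(t)$ such that
\begin{align}
\begin{aligned}
\dot{\tilde w}&\le\textstyle\sum\tilde q_i-p(\tilde w),&\quad \dot{\tilde e}_i&\le s_i(\tilde e_i)-\tilde q_i,\\
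0&\le\tilde q_i\le c_i(\tilde x),& \tilde x(0)&\le x_0 .
\end{aligned}\label{plan}
\end{align}
The real circuit keeps the energy that a plan discards, and this could violate the upper limits. The following control law prevents that.

Number the coordinates of $x$ by $j=0,\dots,n$. Choose $\alpha_j<\beta_j$ below the upper limit of coordinate $j$, with $\alpha_j$ at least as large as coordinate $j$ of $x_0$ and of every $\tilde x(t)$. Let $\chi_j$ be a Lipschitz function with values in $[0,1]$ that equals $0$ up to $\alpha_j$ and $1$ from $\beta_j$ on. Apply
\begin{align}
q_i=\max\big\{(1-\chi_0(w))\,\tilde q_i(t),\ \chi_i(e_i)s_i(e_i)\big\}\label{law}
\end{align}
until the first time at which $\dot H=0$, and $q_i=s_i(e_i)$ afterwards. This law does not use the value of the actual load.

To measure the size of a tolerable step, define the margin
\begin{align}
\Delta^*(x_0)=\sup\{\Delta\in\mathbb R:\ p+\Delta\text{ has a plan from }x_0\}.
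\end{align}
It is finite. Indeed, $\tilde x=x_0$, $\tilde q=0$ is a plan for $\Delta=-p(w_0)$, while summing (\ref{plan}) excludes every $\Delta>\sum E_iJ_i$.

For a step size $h>0$ and an integer $N$, let $\Delta_{N,h}$ be the largest $\Delta$ for which there are $x^0,\dots,x^{N+1}$ in the closure of $\X$ and $q^0,\dots,q^N$ with $x^0\le x_0$, $x^{N+1}=x^N$ and
\begin{align}
\begin{aligned}
(w^{k+1}-w^k)/h&\le\textstyle\sum q_i^k-p(w^m)-\Delta,\\
(e_i^{k+1}-e_i^k)/h&\le s_i(e_i^m)-q_i^k,\\
0\le q_i^k&\le c_i(x^m)
\end{aligned}\label{socp}
\end{align}
for $k=0,\dots,N$ and $m\in\{k,k+1\}$. For a ZP load the only nonlinear terms are $\sqrt{e_i}$ and $\sqrt{we_i}$, on the larger side of an inequality. Hence (\ref{socp}) is then a second-order cone program of size $O(nN)$.

\begin{thm}\label{th1}
Let $p$ be a constant ZIP load and let $x_0\in\X$ have voltage $V_0$.
\begin{enumerate}[label=(\roman*)]
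\item Suppose that $p$ has a plan from $x_0$. Let the actual load be any constant ZIP load that does not exceed $p$ on the voltage range and whose deficit at $x_0$ is nonnegative. Then the law (\ref{law}) is admissible, keeps $x$ in a compact subset of $\X$ for all $t\ge0$, and drives the actual deficit to zero.
\item If $D(x_0)\ge0$, then $x_0$ is recoverable for $p$ if and only if $p$ has a plan from $x_0$. In particular, an equilibrium $x_0$ is recoverable after an increase of $P_l$ by $\Delta\ge0$ if $\Delta<\Delta^*(x_0)$, and it is not if $\Delta>\Delta^*(x_0)$.
\item For a ZP load, the states from which a plan exists form a convex set, and $\Delta^*$ is concave and nondecreasing on $\X$. If $x_0$ is an equilibrium, then $\Delta_{N,h}\le\Delta^*(x_0)$ for all $N$ and $h$, and $\Delta_{N,h}\to\Delta^*(x_0)$ as $h\to0$ and $Nh\to\infty$.
\item For a ZIP load, $\Delta^*(x_0)$ differs by at most
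\begin{align}
\epsilon_l=\frac{I_l(v_{max}-v_{min})^2}{4(v_{max}+v_{min})}\label{epsl}
\end{align}
from the margin of the ZP load
\[
\hat p=G_lV^2+P_l+I_l\Big(V_0+\frac{V^2-V_0^2}{v_{max}+v_{min}}\Big),
\]
which agrees with $p$ at $V_0$.
\end{enumerate}
\end{thm}

\pf
(i) Let $p_a$ and $D_a$ be the actual load and deficit. The right side of (\ref{law}) is measurable in $t$ and locally Lipschitz in $x$. Consider the maximal solution in $\X$ of (\ref{en}) with the load $p_a$, up to the first zero of $D_a$, and ignore (\ref{cap}) for the moment.

Where $e_i<\tilde e_i$, we have $\chi_i=0$ and so $q_i\le\tilde q_i$. Therefore
\[
\dot{\tilde e}_i-\dot e_i\le s_i(\tilde e_i)-s_i(e_i).
\]
As $s_i$ is locally Lipschitz, Gronwall's inequality gives $e_i\ge\tilde e_i$. Where $w<\tilde w$, we have $\chi_0=0$ and so $q_i\ge\tilde q_i$ for all $i$. Therefore
\[
\dot{\tilde w}-\dot w\le p_a(w)-p(\tilde w)\le0,
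\]
which gives $w\ge\tilde w$. It follows that $\tilde q_i\le c_i(\tilde x)\le c_i(x)$. Together with $s_i<c_i$, this proves (\ref{cap}).

We turn to the upper limits. Where $e_i\ge\beta_i$, we have $q_i\ge s_i$ and $\dot e_i\le0$. Where $w\ge\beta_0$, we have
\[
\dot w=\textstyle\sum\chi_is_i-p_a\le-D_a\le0 .
\]
Thus $\tilde x\le x\le\beta$, and $x$ stays in a fixed compact subset of $\X$. If $D_a$ vanishes at some time, $q_i=s_i$ holds the state constant from then on. Otherwise the solution is global and $D_a>0$. By (\ref{H}) and $H>0$, the function $D_a(x(t))$ is integrable. It is also Lipschitz, so it tends to zero by Barbalat's lemma \cite{Khalil}.

(ii) A recovering trajectory, continued as a constant, is a plan. Conversely, apply (i) with $p_a=p$. The trajectory has a limit point in $\M$, so it enters one of the neighborhoods of Lemma~\ref{lem}, and $x_0$ is recoverable. The last claim follows because a plan for one load is a plan for every smaller load.

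(iii) For a ZP load, the constraints (\ref{plan}) with $p+\Delta$ in place of $p$ are jointly convex in $(x_0,\Delta,\tilde x,\tilde q)$. They are preserved when $x_0$ is increased. This proves the first sentence.

Take a feasible point of (\ref{socp}) with all nodes in $\X$. Interpolate the nodes linearly, hold $q^k$ on $[kh,(k+1)h)$, and continue with the constants $x^N$ and $q^N$. The inequalities hold at both ends of each interval, hence on the whole interval by convexity. We obtain a plan for $p+\Delta$. If some nodes lie on the boundary, first take a convex combination with the feasible point $x^k=x_0$, $q_i^k=s_i$, $\Delta=0$, giving the latter an arbitrarily small weight. Hence $\Delta_{N,h}\le\Delta^*$.

For the convergence, let $\Delta\ge0$ be such that $p+\Delta$ has a plan. These values include $0$, and their supremum is $\Delta^*$. By (ii), there is a true trajectory $(x,q)$ for $p+\Delta$ that is constant after some time $T$. It is Lipschitz and has compact range in $\X$. Fix $\theta<1$ close enough to $1$ that $\theta x(t)\in\X$ for all $t$. For $Nh\ge T$, put
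\[
x^k=\theta x(kh),\qquad q^k=\frac{\theta^2}{h}\int_{kh}^{(k+1)h}q\,dt .
\]
The quantities
\begin{align*}
s_i(\theta e_i)-\theta s_i(e_i)&=(\sqrt\theta-\theta)E_iI_i,\\
c_i(\theta x)-\theta^2c_i(x)&=(\theta-\theta^2)c_i(x)
\end{align*}
have positive lower bounds along the trajectory. Replacing a mean over an interval by an end value causes an error $O(h)$. So the last two lines of (\ref{socp}) hold for small $h$. The first line holds with $\Delta-O(1-\theta)-O(h)$ in place of $\Delta$. Letting $h\to0$ and then $\theta\to1$ gives $\liminf\Delta_{N,h}\ge\Delta$.

(iv) We have $p(V)-\hat p(V)=f(V)-f(V_0)$, where
\[
f(V)=I_l\frac{(V-v_{min})(v_{max}-V)}{v_{max}+v_{min}}\in[0,\epsilon_l].
\]
Thus $|p-\hat p|\le\epsilon_l$ on the voltage range. A plan for either load plus $\Delta$ is then a plan for the other plus $\Delta-\epsilon_l$. \epf

\begin{rmk}
Recoverability allows arbitrary admissible inputs. So no controller exceeds $\Delta^*$, even if it knows the new load at the instant of the step. For a ZP load, every $\Delta_{N,h}$ is a lower bound for the continuous-time system, however coarse the grid. The law (\ref{law}) starts at the instant of the step and only restores the power balance. The subsequent transfer to $x^*$ in Lemma~\ref{lem} uses the load model.
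\end{rmk}

The sign of the deficit is what keeps the voltage below $v_{max}$ in the proof. For the opposite sign the problem is hard.

\begin{prop}\label{np}
Given rational system data, an equilibrium of a P-load, and a smaller P-load, it is NP-hard to decide whether the equilibrium is recoverable for the smaller load.
\end{prop}
\pf We reduce from the NP-complete subset-sum problem \cite{Garey}, using the rounding argument that is usual for concave quadratic programs. Let $a_1,\dots,a_n$ and $B<A=\sum a_i$ be positive integers, and put $\eta=1/(20A)$. Take
\[
E_i=1,\quad R_i=0,\quad L_i=2/a_i,\quad J_i=(1+\eta)a_i,
\]
and $v_{min}=21A$, $V_0=22A$, $v_{max}=23A$. Choose $C$ so that $\frac12C(v_{max}^2-V_0^2)=A-B+\frac14$. The initial currents are $I_i=a_i$, and the load drops from $A$ to $B$. With $\theta_i=I_i/a_i$, we have $s_i=a_i\theta_i$ and $e_i=a_i\theta_i^2$.

Suppose that the state is recoverable, and consider the first time at which $\sum a_i\theta_i=B$. Up to then $H$ increases, while $w$ gains less than $A-B+\frac14$. Hence $\sum a_i\theta_i^2>B-\frac14$, that is, $\sum a_i\theta_i(1-\theta_i)<\frac14$. Let $\varrho_i$ be the distance from $\theta_i\in(0,1+\eta)$ to $\{0,1\}$. Then $\theta_i(1-\theta_i)\ge\varrho_i/2-3\eta$, so $\sum a_i\varrho_i<\frac12+6\eta A<1$. Rounding the $\theta_i$ gives a subset whose integer sum differs from $B$ by less than $1$, and so equals $B$.

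Conversely, let a subset have sum $B$, and put $T=1/(10A)$. Prescribe $\theta_i=1-\eta t/T$ on the subset and $\theta_i=1-t/T$ off it. Then $\sum s_i$ falls to $B$ at a time before $T$. Until that time the currents are positive, and (\ref{H}) gives
\[
0\le w-w(0)\le A-B(1-\eta)^2+AT<A-B+\tfrac14 .
\]
The required inputs $d_i=(1-2\dot\theta_i)/V$ lie in $(0,1)$. So the state is recoverable. \epf

This reduction uses large step-up ratios, and it does not exclude good approximations.

\subsection{Barrier-function-based design for a narrow range}
Next, the load is unknown and may vary arbitrarily fast in both directions. Let $x^*$ be the desired state for a nominal load $p$, and put $\pi_0=p(V^*)$. The design has two steps.

The first step selects the total power $\pi=\sum q_i$. We use the logarithmic barrier of \cite{Bahrami}, shifted so that it vanishes at $V^*$:
\begin{align}
\mathcal V=\frac12\ln\frac{(V-v_{min})(v_{max}-V^*)}{(v_{max}-V)(V^*-v_{min})}.
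\end{align}
With $\delta,\gamma>0$, we set
\begin{align}
\pi=\pi_0+2\delta\tanh(\zeta-\mathcal V),\qquad\dot\zeta=-\gamma(V-V^*).\label{outer}
\end{align}
The second step divides $\pi$ among the converters. Let the columns of $\Gamma\in\mathbb R^{n\times(n-1)}$ be a basis of the vectors whose entries sum to zero, and set
\begin{align}
\begin{aligned}
q&=r\pi+\Gamma\nu,&\quad d_i&=q_i/(VI_i),\\
\nu&=K_1(I-I^*)+K_2\xi,& \dot\xi&=\nu .
\end{aligned}\label{inner}
\end{align}
The controller measures only $V$ and $I$, and it does not use $C$.

\begin{thm}\label{th2}
Let $z_1,\dots,z_n$ be the zeros (\ref{zero}) at $x^*$.
\begin{enumerate}[label=(\roman*)]
\item Suppose that they are not all equal. Then there are gains $K_1,K_2$, a number $\delta>0$ and a neighborhood $\Omega$ of $(I^*,0)$ for which the following holds, for every $C,\gamma>0$ and after any narrowing of the voltage range around $V^*$. Let the actual load $p_a(t,V)$ be a ZIP load with measurable coefficients and $|p_a-\pi_0|\le\delta$ on the voltage range. Let $V(0)$ lie in that range and $(I(0),\xi(0))\in\Omega$. Under (\ref{outer})--(\ref{inner}), all signals are bounded, $0<d_i<1$ and $x\in\X$ for all $t\ge0$. If the load is eventually constant, voltage regulation and current sharing are achieved for its final value.
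\item Suppose that they all equal $z$. If $P_l$ increases by $\Delta$ at $x^*$ and some input keeps $x$ in $\X$ for all $t\ge0$, then
\begin{align}
\Delta\le\tfrac12zC(V^{*2}-v_{min}^2)+p(V^*)-p(v_{min}).\label{dip}
\end{align}
\end{enumerate}
In particular, a load step of some fixed positive size can be tolerated within every voltage range around $V^*$ if and only if the zeros are not all equal.
\end{thm}

\pf
(i) The variable $y=(I-I^*,\xi)$ obeys
\begin{align}
L_iI_i\dot I_i=s_i-r_i\pi-(\Gamma\nu)_i,\qquad\dot\xi=\nu .\label{y}
\end{align}
Apart from $\pi$, this system involves neither $V$ nor $C$. Put $Z=\mathrm{diag}(z_i)$ and $\Lambda=\mathrm{diag}(L_iI_i^*)$. The linearization at $y=0$, $\pi=\pi_0$, with input $\nu$, is the pair
\[
\begin{bmatrix}Z&0\\0&0\end{bmatrix},\qquad\begin{bmatrix}-\Lambda^{-1}\Gamma\\ \mathrm{Id}\end{bmatrix}.
\]
Suppose that a left eigenvector $(a,b)$ with eigenvalue $\mu$ satisfies $b^T=a^T\Lambda^{-1}\Gamma$. If $\mu=0$, then $a=0$ and so $b=0$, which is impossible. If $\mu\ne0$, then $b=0$, and $\Lambda^{-1}a$ is a nonzero multiple of $(1,\dots,1)$. All $z_i$ would then equal $\mu$. So the pair is controllable, and we choose $K_1,K_2$ to make it Hurwitz.

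Write the resulting system (\ref{y}) as $\dot y=F(y,\pi)$. By the Lyapunov equation and continuity of the Jacobian, there is a matrix $Q\succ0$ such that
\begin{align}
2(y-y')^TQ\big(F(y,\pi)-F(y',\pi)\big)\le-|y-y'|^2\label{contr}
\end{align}
for $y,y'$ in a small sublevel set $\Omega$ of $y^TQy$ and for $\pi$ near $\pi_0$. At the nominal point, $0<q_i\le E_iI_i<v_{min}I_i$. We can therefore shrink $\Omega$ and the range of $\pi$ so that $0<I_i<J_i$ and $0<q_i<v_{min}I_i$ hold there. Since $F(0,\pi_0)=0$, (\ref{contr}) with $y'=0$ shows that $\Omega$ is invariant for all signals $|\pi-\pi_0|\le2\delta$, once $\delta$ is small. These choices do not involve $C$, and they remain valid for a narrower range. By (\ref{outer}), the constraints on $I_i$ and $d_i$ thus hold as long as $V$ is in its range.

Since the entries of $\Gamma\nu$ sum to zero,
\[
\dot w=2\delta\tanh(\zeta-\mathcal V)+\pi_0-p_a .
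\]
If $\zeta\ge1$ and $V\le V^*$, then $\dot w\ge\delta/2$, because $\tanh1>3/4$. Consider any time interval on which $\zeta\ge1$. The inequality $V\le V^*$ can hold only on an initial part of it, of length at most $CV^{*2}/\delta$, and $\zeta$ decreases afterwards. As $\dot\zeta$ is bounded, $\zeta$ is bounded above. By symmetry it is bounded below. Now $\mathcal V\to\pm\infty$ at the two ends of the range, so $\dot w<0$ near $v_{max}$ and $\dot w>0$ near $v_{min}$. Hence $V$ stays in a compact subinterval, and the solution is global and bounded.

Let the load be constant from some time on. Define $\zeta^*$ by $2\delta\tanh\zeta^*=p_a(V^*)-\pi_0$, and consider
\[
W=\int_{V^*}^{V}\!Cv(v-V^*)\,dv+\frac{2\delta}{\gamma}\int_{\zeta^*}^{\zeta}\!(\tanh v-\tanh\zeta^*)\,dv .
\]
Its derivative is
\begin{align*}
\dot W={}&2\delta(V-V^*)\big(\tanh(\zeta-\mathcal V)-\tanh\zeta\big)\\
&-(V-V^*)\big(p_a(V)-p_a(V^*)\big),
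\end{align*}
which is negative for $V\ne V^*$. LaSalle's principle \cite{Khalil} gives $V\to V^*$ and $\zeta\to\zeta^*$, and therefore $\pi\to\pi_\infty=p_a(V^*)$. By (\ref{contr}), the flow of $F(\cdot,\pi_\infty)$ contracts $\Omega$ and has an equilibrium $y_\infty$ in it. The derivative of $(y-y_\infty)^TQ(y-y_\infty)$ is at most $-|y-y_\infty|^2+O(|\pi-\pi_\infty|)$, so $y\to y_\infty$. At $y_\infty$ we have $\nu=0$, hence $s_i=r_i\pi_\infty$. This is current sharing.

(ii) Let $H^*$ and $w^*$ be the values at $x^*$. Concavity gives
\[
\textstyle\sum s_i(e_i)\le\pi_0+z\sum(e_i-e_i^*)=\pi_0+z(H-H^*)+z(w^*-w).
\]
If $\Delta$ exceeds the right side of (\ref{dip}) by $\epsilon>0$, then (\ref{H}) yields $\dot H\le z(H-H^*)-\epsilon$ with $H(0)=H^*$. So $H\to-\infty$, which is impossible.

For the final claim, a step of size $\delta/2$ satisfies the hypothesis of (i) on every sufficiently narrow range. On the other hand, the right side of (\ref{dip}) tends to zero as $v_{min}\to V^*$. \epf

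\begin{rmk}
A single converter always falls under (ii). For lossless converters $z_i=E_i^2/(L_ir_i\pi_0)$, so (ii) applies exactly when $r_i$ is proportional to $E_i^2/L_i$. For identical converters, with or without losses, it applies exactly when $r_i=1/n$, because $z_i$ is strictly decreasing in $I_i$. In case (i), if the load power is measured, the choice $\pi=p_a$ in place of (\ref{outer}) keeps $V$ exactly constant.
\end{rmk}

\subsection{Optimal allocation among the converters}
Theorem~\ref{th2} concerns small variations. We now find the best allocation for large ones when $E_i=E$ and $R_i/L_i=\lambda$ for all $i$. The inductances may differ. All fluxes $\psi_i=L_iI_i$ then obey the same equation $\dot\psi_i=E-\lambda\psi_i-d_iV$. The \emph{largest-flux-first rule} draws a requested power $\pi$ from the converters in order of decreasing flux:
\begin{align}
d_i=\min\Bigg\{1,\ \frac{\big(\pi/V-\sum_{j:\psi_j>\psi_i}I_j\big)_+}{\sum_{j:\psi_j=\psi_i}I_j}\Bigg\}.\label{greedy}
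\end{align}
Its solution is constructed as follows. Converters with equal flux receive equal inputs and are kept together as a group. Two groups are merged when their fluxes meet, which happens at most $n-1$ times. Between mergers, and while the fluxes are positive, the equations are locally Lipschitz in the state and measurable in time.

\begin{thm}\label{th3}
Let $E_i=E$ and $R_i/L_i=\lambda$. Suppose that an admissible input produces, under any time-varying load, a trajectory $(V,I)$ in $\X$ on $[0,T]$ with total power $\pi(t)=\sum q_i(t)$. Let a bar denote the solution of (\ref{m2}) and (\ref{greedy}) with the same $V(t)$, $\pi(t)$ and initial currents.
\begin{enumerate}[label=(\roman*)]
\item The currents $\bar I_i$ exist and are positive on $[0,T]$, and
\[
\textstyle\sum\bar q_i=\pi,\qquad\sum\bar I_i\ge\sum I_i,\qquad\sum\bar e_i\ge\sum e_i .
\]
So the rule produces the same voltage under the same load. It need not respect the upper current limits.
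\item Suppose also that $V\equiv V^*$, the load is constant, the initial deficit is nonnegative, and $x(T)\in\M$. Then the rule removes the deficit at a time $T_1\le T$, and the largest flux decreases strictly on $[0,T_1]$. If $L_iJ_i$ is the same for all $i$, the current limits therefore hold on $[0,T_1]$.
\end{enumerate}
\end{thm}

\pf
(i) Label the converters so that $\bar\psi_1\le\dots\le\bar\psi_n$. The rule preserves this order. Define
\begin{gather*}
g_i=1/\bar\psi_i,\qquad S_j=\textstyle\sum_{i\le j}(\bar e_i-e_i),\qquad S_0=0,\\
\mathcal J(t)=\{j<n:\bar\psi_j<\bar\psi_{j+1}\}\cup\{n\},\\
m(t)=\max_{j\in\mathcal J(t)}(-S_j(t))_+ .
\end{gather*}
The set $\mathcal J(t)$ can only shrink with time. We show that $m=0$ on any compact interval on which the $\bar I_i$ are positive. Note that
\[
\bar I_i-I_i-g_i(\bar e_i-e_i)=(\bar I_i-I_i)^2/(2\bar I_i)\ge0 .
\]
Summation by parts gives, for $0\le k<l\le n$,
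\begin{align}
\sum_{i=k+1}^{l}(\bar I_i-I_i)\ge{}&g_lS_l-g_{k+1}S_k\nonumber\\
&+\sum_{i=k+1}^{l-1}(g_i-g_{i+1})S_i .\label{abel}
\end{align}
The coefficients in the last sum are nonnegative, and they vanish unless $i\in\mathcal J(t)$. Let $j\in\mathcal J(t)$ and $S_j(t)\le0$. Taking $(k,l)=(0,j)$ and, if $j<n$, $(k,l)=(j,n)$, we obtain
\[
\sum_{i\le j}(\bar I_i-I_i)\ge-g_1m,\qquad\sum_{i>j}(\bar I_i-I_i)\ge-g_1m .
\]
From (\ref{greedy}) and (\ref{cap}), respectively,
\begin{align*}
\textstyle\sum_{i\le j}\bar q_i&\le\big(\pi-V\textstyle\sum_{i>j}\bar I_i\big)_+,\\
\textstyle\sum_{i\le j}q_i&\ge\big(\pi-V\textstyle\sum_{i>j}I_i\big)_+ .
\end{align*}
Since $s_i=EI_i-2\lambda e_i$, it follows that
\begin{align*}
\dot S_j&=E\sum_{i\le j}(\bar I_i-I_i)-2\lambda S_j+\sum_{i\le j}(q_i-\bar q_i)\\
&\ge-(E+V)g_1m .
\end{align*}
An index in $\mathcal J(t)$ belongs to $\mathcal J$ at all earlier times, and $S_j(0)=0$. Hence $m(t)\le\int_0^t(E+V)g_1m\,d\tau$, and Gronwall's inequality gives $m=0$.

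Thus $S_n\ge0$, and (\ref{abel}) with $(k,l)=(0,n)$ gives
\begin{align}
\textstyle\sum(\bar I_i-I_i)\ge g_nS_n\ge0 .\label{tot}
\end{align}
In particular $V\sum\bar I_i\ge V\sum I_i\ge\pi$, so the rule delivers all of $\pi$. Finally, $S_j\ge0$ for $j=\min\mathcal J(t)$ shows that the lowest group stores at least $\min_{[0,T]}e_1>0$. Therefore $\bar\psi_1$ is bounded away from zero, and the solution extends to $[0,T]$.

(ii) Initially $2\lambda\bar\psi_n<E$ by Assumption~\ref{ass}. While this holds, all $s_i(\bar e_i)$ are positive. If the deficit is positive too, the highest group either has $d_i=1$ or delivers all of $\pi>\sum s_i(\bar e_i)$. In both cases its flux decreases strictly. So $2\lambda\bar\psi_n<E$ persists until the deficit vanishes. If it has not vanished before $T$, then (\ref{tot}) gives
\[
\textstyle\sum s_i(\bar e_i)-\sum s_i(e_i)\ge(Eg_n-2\lambda)S_n\ge0
\]
at time $T$. Since $\sum s_i(e_i(T))=\pi$, the deficit vanishes at $T$. \epf

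\section{Numerical Results}
In this section, we evaluate the results for two identical lossless converters with $V^*\ge2E$. All numbers come from the formulas below; no circuit simulation is reported.

The converters share a P-load $P_0$ in the ratios $r_1>r_2$, and the load steps to $P=\rho P_0$ with $\rho>1$. By Theorem~\ref{th3}(ii), the balance can be restored with $V\equiv V^*$ if and only if the rule (\ref{greedy}) restores it. Put $\sigma_i=EI_i$ and $\tau=E^2t/L$. Balance requires $\sigma_1\ge P/2$, and $\sigma_1$ decreases strictly while the deficit is positive. So only the phase $\sigma_1\ge P/2$ matters. In this phase the first converter carries the whole load, since $V^*I_1\ge2\sigma_1\ge P$, and
\[
\frac{d\sigma_1}{d\tau}=1-\frac{P}{\sigma_1},\qquad\frac{d\sigma_2}{d\tau}=1 .
\]
Along these equations $\sigma_1+\sigma_2$ increases until $\sigma_1=P/2$, and $\sigma_1-\sigma_2+P\ln(P-\sigma_1)$ is constant. The sum reaches $P$ if and only if $\sigma_2\ge P/2$ when $\sigma_1=P/2$. This means that the constant is at most $P\ln(P/2)$. Hence the step can be absorbed with no voltage deviation if and only if
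\begin{align}
\rho\ln\frac{\rho}{2(\rho-r_1)}\ge r_1-r_2 .\label{two}
\end{align}
If $\sigma_1<P/2$ initially, the logarithm is negative, so (\ref{two}) covers this case as well. The left side decreases in $\rho$. Table~\ref{t2} lists the resulting limits, which do not depend on $L$ or $C$. By Lemma~\ref{lem}, the original ratios can afterwards be restored within any voltage range, provided that the new desired currents are below their limits.

\begin{table}[t]
\centering
\caption{Largest load step with no voltage deviation}\label{t2}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$r_1$ & 0.5 & 0.6 & 0.7 & 0.8 & 0.9 & $\to1$\\ \hline
Step (\% of $P_0$) & 0 & 1.8 & 6.6 & 13.4 & 21.4 & 30.2\\ \hline
\end{tabular}
\end{table}

As an example, take $E=24$~V, $L=1.3$~mH, $P_0=1$~kW, the range $48\pm0.2$~V and a step of $130$~W. With equal sharing, $z\approx886~\mathrm{s}^{-1}$, and (\ref{dip}) shows that every controller needs $C\ge15.3$~mF. With $r_1=0.8$, the averaged model absorbs the same step without a dip for any capacitance. The price is that the sum of the squared currents before the step, which governs conduction losses, is $36\%$ larger. For this voltage range and an I-load of $5$~A, the error (\ref{epsl}) of the convex description is about $2.1$~mW.

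\section{Conclusion}
In this paper, we characterized the load increases from which parallel boost converters can recover under duty-cycle, current and voltage constraints. In the stored energies, the characterization is convex for ZP loads and nearly so for ZIP loads on a narrow voltage range, whereas the question for load decreases is NP-hard. We also showed that the dip caused by small load changes can be avoided exactly when the sharing ratios make the RHP zeros differ. For a common input voltage and time constant, the largest-flux-first rule is optimal, upper current limits aside. The results concern the averaged model and centralized control. The largest two-sided load variation that a narrow range can tolerate remains open.

\end{document}
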